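\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\begin{center}
{\Large \textbf{Minimax estimation of distortion risk premiums under a fixed proportion of heavier-tailed Pareto contamination}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We consider Pareto-type losses from a Hall class. An unknown proportion of them, bounded away from one, is replaced by outliers from an arbitrary mixture of Pareto laws. These laws share a known scale, and their exponents are at most a known number smaller than the exponent of the losses. We show that the distortion premium and the tail index of the clean losses can still be estimated at a polynomial rate. For the proportional-hazards premium and the tail index we find the local minimax risk up to constant factors, including the exact power of the logarithm. The exponents are elementary functions, which arise as harmonic measures. The optimal estimators are explicit and are built from averages of bounded scores. The results allow for a known level of arbitrary gross errors as well, and the exponent for the premium is attained without knowing the second-order parameter within a compact range.

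\section{\textbf{Introduction}}

\noindent Premiums for large insurance risks are computed from claim records that are heavy-tailed and seldom free of outliers. For a loss with distribution function (df) $F$ and tail $\overline F=1-F$, the distortion premium of Wang (1996) is
\[
\Pi_\psi(F)=\int_0^\infty\psi(\overline F(x))\,dx,
\]
where $\psi$ is concave and non-decreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=1$. The choice $\psi(t)=t^{1/\rho}$, $\rho\ge1$, gives the proportional-hazards premium $\Pi_\rho(F)$. If $F$ has tail index $\gamma=1/\alpha$, this premium is finite when $\alpha>\rho$.

Necir and Meraghni (2009) estimated $\Pi_\rho(F)$ by combining Hill's estimator with the extrapolation of Weissman (1978). To gain robustness, Brahimi and Kenioua (2015) used instead the t-Hill estimator, which is based on a harmonic mean (Fabi\'an, 2001; Beran et al., 2014). Their asymptotic theory concerns clean data. Robustness is assessed by simulation from the mixture
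\begin{equation}\label{mix}
\overline G(x)=(1-\epsilon)x^{-1/\gamma}+\epsilon x^{-1/\gamma_2},\qquad x\ge1,
\end{equation}
with $\gamma=0.6$, $\gamma_2=2$ and $\epsilon$ between $5\%$ and $25\%$. The target is the premium of the first component.

This experiment raises a basic question: can the clean premium be recovered when $\epsilon$ stays fixed, and how accurately? Bounded influence is not enough. The tail index of (\ref{mix}) is $\gamma_2$, and asymptotically almost all large observations are outliers. The trimmed Hill estimator of Bhattacharya et al.\ (2019) retains the optimal rate of Hall and Welsh (1984), but only under a vanishing proportion of outliers. Under arbitrary contamination (Huber, 1964) there is an error that does not decrease with the sample size; see Mulumudi et al.\ (2026) for the conditional value-at-risk.

Consistency under a fixed proportion of structured outliers is known for location parameters when the shape of the clean law is given. We refer to Carpentier et al.\ (2021), Kotekal and Gao (2024) and Diakonikolas et al.\ (2026). Jochmans et al.\ (2017) identify nonparametric mixture components from their tails, with the help of a covariate that changes the mixing proportion. To our knowledge, no minimax theory is available for the clean premium under fixed heavier-tailed contamination.

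We answer the question in a model where both components of (\ref{mix}) are nonparametric. Fix constants
\[
0<a<\alpha_-<\alpha_+<b,\qquad 1\le\rho<\alpha_-,\qquad K>1,\qquad 0<\bar\epsilon<1 .
\]
Losses are measured in units of a known reporting threshold. The clean df $F$ is any df on $[1,\infty)$, not necessarily continuous, that satisfies the second-order condition of Hall type
\begin{equation}\label{hall}
|\overline F(x)-c_Fx^{-\alpha}|\le Kx^{-b}\quad(x\ge1),\qquad \alpha\in[\alpha_-,\alpha_+],\quad c_F\in[1/K,K].
\end{equation}
The contaminated df is
\begin{equation}\label{model}
G=(1-\epsilon)F+\epsilon H,\qquad \overline H(x)=\int_{(0,a]}x^{-\lambda}\,\nu(d\lambda)\quad(x\ge1),
\end{equation}
where $0\le\epsilon\le\bar\epsilon$ and $\nu$ is an arbitrary probability measure. Thus the outliers may form the majority, come from infinitely many sources and have no moment of positive order. To allow for departures from (\ref{model}), we assume only that $X_1,\dots,X_n$ are independent, with a common law $P$ on $[1,\infty)$ such that
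\begin{equation}\label{tv}
d_{TV}(P,G)\le\eta
\end{equation}
for a given $\eta\ge0$. We write $\mathcal M$ for the set of all such $(F,\epsilon,\nu,P)$.

For $\eta=0$ we prove that the local minimax risk for $\Pi_\rho(F)$ is of order $n^{-\kappa/2}$ times an explicit power of $\log n$. The exponent has three regimes, and in the middle one
\begin{equation}\label{middle}
\kappa=1-\frac4\pi\arctan\sqrt{\sin\frac{\pi a}{2b}} .
\end{equation}

The estimator continues the empirical moment function analytically around the singularities created by the outliers. The underlying device is Carleman's formula (see Aizenberg, 1993), and it is classical that harmonic measure governs the stability of analytic continuation (see Trefethen, 2020). Brown and Grabovsky (2024) obtained a related power law for the extrapolation of completely monotone functions. Polyanskiy et al.\ (2017) used complex analysis to prove minimax bounds in a mixture problem. Here we also have to locate an unknown pole and treat a nonlinear functional. Oscillatory integral estimates make the upper and lower bounds agree without any logarithmic gap.

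Section \ref{sec2} constructs the estimator and Section \ref{sec3} states the minimax results. In Section \ref{sec4} we return to the mixture (\ref{mix}). Section \ref{sec5} contains concluding notes, and the proofs are postponed to Section \ref{sec6}.\medskip

\noindent We put $\delta:=\max(n^{-1/2},\eta)$ and $\ell:=\log(1/\delta)$. All bounds are meant for sufficiently small $\delta$. The positive constants $c,C$ may change from line to line. They depend only on the fixed constants above, and on $\alpha_0$ in statements that involve $\alpha_0$. We write $u\asymp v$ for $cv\le u\le Cv$. Integrals over vertical lines are taken upwards.

\section{\textbf{Defining the estimator}}\label{sec2}

\noindent For $y\ge0$ we have $\overline G(e^y)=S(y)+h(y)$, where
\[
S(y):=(1-\epsilon)\overline F(e^y)=\beta e^{-\alpha y}+R(y),\qquad h(y):=\int e^{-\lambda y}\mu(d\lambda).
\]
Here $\beta=(1-\epsilon)c_F$, $\mu=\epsilon\nu$ and $|R(y)|\le Ke^{-by}$. For $\Re p\le0$, $p\neq0$,
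\begin{equation}\label{m}
m(p):=\int\frac{x^p-1}{p}\,dG(x)=\frac{\beta}{\alpha-p}+\int_0^\infty e^{py}R(y)\,dy+\int\frac{\mu(d\lambda)}{\lambda-p}.
\end{equation}
On this half-plane $m$ is estimated by $m_n(p):=n^{-1}\sum_i(X_i^p-1)/p$, an average of bounded variables. The value $p=-1$ gives the harmonic moment on which the t-Hill estimator is based. The right-hand side of (\ref{m}) continues $m$ to the slit strip
\[
D:=\{0<\Re p<b\}\setminus(0,a],
\]
where its only singularity is the pole $\alpha$.

Let $\omega:=\pi/(2b)$ and $s:=\sin\omega a$. With principal branches, define on $D$
\begin{equation}\label{UV}
w:=\sqrt{\frac{\sin^2\omega p-s^2}{\cos^2\omega p}},\qquad
U(p):=\frac2\pi\Big(\arctan\frac ws-\arctan w\Big),\qquad V(p):=\frac2\pi\arctan w .
\end{equation}
By Proposition \ref{P1} below, $\Re U$ and $\Re V$ are the harmonic measures in $D$ of the lines $\Re p=0$ and $\Re p=b$. Hence the zero-free analytic function
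\[
\Phi(p):=\delta^{U(p)}\,\ell^{(V(p)-U(p))/2}
\]
has the boundary moduli
\begin{equation}\label{moduli}
|\Phi|=\delta/\sqrt\ell\ \text{ on } i\R\setminus\{0\},\qquad |\Phi|=1\ \text{ on }(0,a],\qquad |\Phi|=\sqrt\ell\ \text{ on } b+i\R .
\end{equation}
Put $A(p):=p^2e^{p^2}$. To a function $g$ we associate a score and its sample mean,
\[
\phi_g(x):=\frac1{2\pi i}\int_{i\R}\frac{x^p-1}{p}\,\frac{A(p)g(p)}{\Phi(p)}\,dp,\qquad J(g):=\frac1n\sum_{i=1}^n\phi_g(X_i).
\]
Let $J_0$ and $J_1$ be the real numbers obtained for $g(p)=1$ and $g(p)=p$. We estimate $\alpha$ and $\beta$ by
\[
\widehat\alpha:=J_1/J_0,\qquad \widehat\beta:=J_0\,\Phi(\widehat\alpha)/A(\widehat\alpha),
\]
projected in turn on $[\alpha_-,\alpha_+]$ and $[0,K]$. If $J_0=0$ we take $\widehat\alpha=\alpha_-$.

\subsection{\textbf{Removing the contamination}}

\noindent Let $p_*\in(a,b)$ solve $\sin\omega p_*=\sqrt s$, and fix $a<a_1<a_2<\min(p_*,\alpha_-)$. By Proposition \ref{P1} we may also fix $\theta>0$ and $T\ge b$ such that
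\begin{equation}\label{thetaT}
U(q)+q/b\le1-3\theta\quad(a<q\le\alpha_+),\qquad \Re U(x\pm iT)\ge1-x/b-\theta\quad(0\le x\le b).
\end{equation}
Let $\Gamma$ be the positively oriented rectangle with vertices $-\theta b\pm iT$ and $a_2\pm iT$. By (\ref{m}) and the residue theorem,
\begin{equation}\label{h}
h(y)=-\frac1{2\pi i}\oint_\Gamma m(z)e^{-zy}\,dz .
\end{equation}
For $\Re z\le0$ we put $\widehat m(z):=m_n(z)$. For $z\in D$ we put
\[
\widehat m(z):=\frac{\Phi(z)}{A(z)}\Big(\frac{J_0}{\widehat\alpha-z}-J(g_z)\Big),\qquad g_z(p):=\frac1{p-z}.
\]
Define $\widehat h$ by (\ref{h}) with $\widehat m$ in place of $m$, and let $\widehat\epsilon$ be the projection of $\widehat h(0)$ on $[0,\bar\epsilon]$. We subtract $\widehat h$ from the empirical tail up to $L:=\ell/b$, and extrapolate beyond that point:
\[
\widehat S(y):=\begin{cases} n^{-1}\#\{i:X_i>e^y\}-\widehat h(y), & 0\le y\le L,\\ \widehat\beta e^{-\widehat\alpha y}, & y>L.\end{cases}
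\]
Writing $[\,\cdot\,]_0^1$ for the projection on $[0,1]$, our premium estimator is
\begin{equation}\label{est}
\widehat\Pi_\psi:=1+\int_0^\infty\psi\Big(\Big[\frac{\widehat S(y)}{1-\widehat\epsilon}\Big]_0^1\Big)e^y\,dy .
\end{equation}
For $\psi(t)=t^{1/\rho}$ it is denoted by $\widehat\Pi_\rho$.

\section{\textbf{Minimax rates}}\label{sec3}

\noindent Let
\[
p_\rho:=1+\alpha(1-1/\rho),
\]
so that $\alpha-p_\rho=\alpha/\rho-1>0$. Let $q_0$ be the point of $[p_\rho,\alpha]$ nearest to $p_*$. Define
\[
\kappa(\alpha,b):=U(q_0),\qquad r(\alpha):=\ell^{j/2}\Phi(q_0),\qquad
j:=\begin{cases}0,& p_*\le p_\rho,\\ -1,& p_\rho<p_*<\alpha,\\ 1,& p_*=\alpha,\\ 2,& p_*>\alpha.\end{cases}
\]
We always have $0<\kappa<1$, and $\kappa$ is given by (\ref{middle}) when $p_\rho\le p_*\le\alpha$.

Since the rates depend on $\alpha$, we consider the submodel $\mathcal M(\alpha_0)\subset\mathcal M$ defined by $|\alpha-\alpha_0|\le1/\ell$. No other parameter is localized. Let $\mathcal D_\rho$ be the set of concave distortion functions such that $\psi(t)\le Kt^{1/\rho}$. We can now state the central theorem.

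\begin{theorem}\label{T1}
Assume (\ref{hall}), (\ref{model}) and (\ref{tv}), and let $\alpha_0\in(\alpha_-,\alpha_+)$. Then
\[
\inf_{\widetilde\Pi}\sup_{\mathcal M(\alpha_0)}\E|\widetilde\Pi-\Pi_\rho(F)|\asymp r(\alpha_0),\qquad
\inf_{\widetilde\alpha}\sup_{\mathcal M(\alpha_0)}\E|\widetilde\alpha-\alpha|\asymp\Phi(\alpha_0),
\]
where the infima are over all estimators. These rates are attained by $\widehat\Pi_\rho$ and $\widehat\alpha$, which do not depend on $\alpha_0$. More precisely, $\E|\widehat\alpha-\alpha|\le C\Phi(\alpha)$ on $\mathcal M$, and
\begin{equation}\label{upper}
\E\sup_{\psi\in\mathcal D_\rho}|\widehat\Pi_\psi-\Pi_\psi(F)|\le
\begin{cases}C\,r(\alpha_0)&\text{on }\mathcal M(\alpha_0),\\ C\,\ell^{3/2}\delta^{\kappa(\alpha,b)}&\text{on }\mathcal M.\end{cases}
\end{equation}
\end{theorem}

\noindent In particular, if $\eta=O(n^{-1/2})$, the minimax rates at $\alpha$ for the premium and the tail index are
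\[
n^{-U(q_0)/2}(\log n)^{(j+V(q_0)-U(q_0))/2}\qquad\text{and}\qquad n^{-U(\alpha)/2}(\log n)^{(V(\alpha)-U(\alpha))/2}.
\]
For larger $\eta$, the sample size is replaced by $\eta^{-2}$. The next result removes the need to know $b$.

\begin{theorem}\label{T2}
Let $\alpha_+<b_-<b_+<\infty$. There is an estimator $\Pi^\circ$, which depends on $b_\pm$ but not on $b$, such that
\[
\mathbb P\big(|\Pi^\circ-\Pi_\rho(F)|>C\ell^3\delta^{\kappa(\alpha,b)}\big)\le C\ell^{-1/2}
\]
for all $b\in[b_-,b_+]$ and all models satisfying (\ref{hall}), (\ref{model}) and (\ref{tv}).
\end{theorem}

\section{\textbf{Comparative robustness study}}\label{sec4}

\noindent Consider the design of Brahimi and Kenioua (2015), that is (\ref{mix}) with $\gamma=0.6$, $\gamma_2=2$ and $\rho=1.12$. For every fixed $\epsilon>0$, the t-Hill estimator $\widehat\gamma$ based on an intermediate number of order statistics converges in probability to $2$. The denominator $1-\widehat\gamma\rho$ of their premium estimator therefore tends to $-1.24$.

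The same design belongs to our model with $\eta=0$, $\alpha=5/3$, $a=1/2$ and any $b>\alpha$. Here $p_\rho\approx1.179$. Table \ref{tab} gives the powers of $1/n$ in the minimax rates over the corresponding classes. They are computed from (\ref{UV}), not simulated. All three regimes occur.

\begin{table}[h]\centering
\begin{tabular}{ccccc}
$b$ & $p_*$ & $q_0$ & premium & tail index\\ \hline\hline
$10/3$ & $1.07$ & $p_\rho$ & $0.212$ & $0.182$\\
$5$ & $1.29$ & $p_*$ & $0.260$ & $0.252$\\
$10$ & $1.81$ & $\alpha$ & $0.326$ & $0.326$\\ \hline\hline
\end{tabular}\medskip
\caption{Minimax exponents for $\alpha=5/3$, $a=1/2$ and $\rho=1.12$.}\label{tab}
\end{table}

As $b\to\infty$ we have $p_*\to\infty$, while at $p=\alpha$ we have $w\to0$ and $w/s\to\sqrt{\alpha^2-a^2}/a$. Both exponents thus tend to $\pi^{-1}\arccos(a/\alpha)$. For exactly Pareto clean losses, every exponent below this limit is attained by taking $b$ large. In the present design the limit is about $0.403$. None of these exponents depends on the proportion of outliers.

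\section{\textbf{Concluding notes}}\label{sec5}

\noindent A fixed proportion of heavier Pareto outliers can be removed even when their mixing law is unknown, and Theorem \ref{T1} gives the exact order of the cost.

Some structure on the outliers is indispensable, since a heavier tail alone does not identify the premium. Take $F_0,F_1$ satisfying (\ref{hall}) with the same $\alpha$ and with $\overline F_1>\overline F_0$ on $[1,\infty)$, and let $H$ be a heavier Pareto df. Then
\[
(1-\epsilon)F_0+\epsilon\,\frac{H+F_1}2=\Big(1-\frac\epsilon2\Big)F_2+\frac\epsilon2H,
\]
where the mixture $F_2$ of $F_0$ and $F_1$ satisfies (\ref{hall}) and $\Pi_\rho(F_2)>\Pi_\rho(F_0)$. Both contaminants are of Pareto type, with the same index.

Our results are asymptotic. We have not optimized the constants or studied the finite-sample behaviour of (\ref{est}). The lower bound uses a diffuse mixing measure with mass near zero, so it does not apply when the number of contaminating sources is known to be bounded.

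\section{\textbf{Proofs}}\label{sec6}

\noindent Write $\Phi=e^{-\Psi}$, where $\Psi=\ell U+\frac12(U-V)\log\ell$. Let $\Delta$ be the closed triangle with vertices $0$ and $a_1(1\pm i)$. We need three auxiliary results.

\begin{proposition}\label{P1}
The functions $\Re U$ and $\Re V$ are the harmonic measures in $D$ of $i\R$ and $b+i\R$. Moreover:

\noindent (i) $U''<0$ and $U'+1/b\ge c$ on $(a,b)$, and $U(b)=0$. The maximum of $U$ on $(a,b)$ is attained at $p_*$ and equals (\ref{middle}). As $|t|\to\infty$, $\Re U(x+it)\to1-x/b$ uniformly in $x\in[0,b]$.

\noindent (ii) Uniformly for $q$ in a compact subset of $(a,b)$ and $t\in\R$,
\[
|\Phi(q+it)|\le\Phi(q)\exp(-c\ell\min(t^2,1)).
\]

\noindent (iii) Let $x\in\{0,b\}$. On $x+i\R$ we have $|\Psi'(p)|\le C\ell(1+1/|p|)$. If $f\in C^1(\R)$, $f(0)=0$ and $|f(t)|+|f'(t)|\le e^{-t^2/2}$, then
\[
\sup_{y\in\R}\Big|\int_\R f(t)\,e^{ity\pm i\Im\Psi(x+it)}\,dt\Big|\le C\ell^{-1/2}.
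\]

\noindent (iv) $|\Phi|\le1$ on $\partial\Delta\setminus\{0\}$. The function $\Phi+1/\Phi$ extends analytically across $(0,a]$, where its modulus is at most $2$.
\end{proposition}

\begin{proof}
The function $\zeta=\sin^2\omega p$ maps the strip $0<\Re p<b$ conformally onto the plane cut along $(-\infty,0]$ and $[1,\infty)$, and it preserves the sign of the imaginary part. Hence $w$ maps $D$ conformally onto $\Re w>0$. The two sides of the slit, the line $i\R$ and the line $b+i\R$ correspond to the parts $|w|<s$, $s<|w|<1$ and $|w|>1$ of the boundary. In $\Re w>0$, the harmonic measure of $\{it:|t|>u\}$ is $\frac2\pi\Re\arctan(w/u)$. This proves the first assertion.

Put $\sigma=\sin\omega p$ and $\varrho=\sqrt{\sigma^2-s^2}$. Differentiation gives
\begin{equation}\label{der}
\begin{aligned}
U'&=\frac{s-\sigma^2}{b\sigma\varrho}, & U''&=-\frac{\omega s\,((2-s)\sigma^2-s^2)\cos\omega p}{b\sigma^2\varrho^3},\\
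V'&=\frac{\sigma}{b\varrho}, & V''&=-\frac{\omega s^2\cos\omega p}{b\varrho^3}.
\end{aligned}
\end{equation}
In particular $U$ and $V$ extend analytically across $i\R\setminus\{0\}$ and $b+i\R$.

(i) On $(a,b)$ we have $s<\sigma<1$, so $U''<0$ and $bU'\ge bU'(b)=-\sqrt{(1-s)/(1+s)}>-1$. At $p_*$ we have $U'=0$ and $w=\sqrt s$, which gives (\ref{middle}), while $w\to\infty$ as $p\to b$. Finally, $\Re U(it)=1$ and $U'\to-1/b$ uniformly as $|\Im p|\to\infty$.

(ii) For $\Im p>0$ we have $0<\arg\zeta<\arg(\zeta-s^2)<\arg(\zeta-s)<\pi$. Therefore
\[
\arg(-U')=\arg(\zeta-s)-\tfrac12\arg\zeta-\tfrac12\arg(\zeta-s^2)\in(0,\pi).
\]
So the even function $t\mapsto\Re U(q+it)$ increases for $t>0$. Since $U''(q)<0$, we get $\Re U(q+it)\ge U(q)+c\min(t^2,1)$. The function $t\mapsto\Re V(q+it)$ is even, smooth and bounded, hence at most $V(q)+C\min(t^2,1)$. As $\log\ell=o(\ell)$, the claim follows.

(iii) The bound on $\Psi'$ follows from (\ref{der}). On $i\R$ we have $\sigma=i\sinh\omega t$ and $|U''|\asymp\sinh^{-2}\omega t$. On $b+i\R$ we have $\sigma=\cosh\omega t$ and $|U''|\asymp|\sinh\omega t|/\cosh^3\omega t$. On both lines $|V''|\le C|U''|$ and $\Re\Psi$ is constant. Thus the phase $\Theta(t)=ty\pm\Im\Psi(x+it)$ satisfies
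\[
|\Theta''(t)|=|\Psi''(x+it)|\ge c\ell\min(|t|,1)e^{-2\omega|t|},\qquad t\ne0 .
\]
Van der Corput's lemma (Stein, 1993, Chapter VIII, Section 1.2) states that if $\Theta$ is real and smooth with $|\Theta''|\ge M$ on an interval, then $|\int fe^{i\Theta}|\le CM^{-1/2}(\sup|f|+\int|f'|)$ on that interval, with an absolute constant. We apply it on $\pm[2^{-k-1},2^{-k}]$, $k\ge0$, and on $\pm[k,k+1]$, $k\ge1$. The resulting bounds $C\ell^{-1/2}2^{-k/2}$ and $C\ell^{-1/2}e^{\omega k-k^2/2}$ are summable.

(iv) We have $w^2+s^2=(1-s^2)\tan^2\omega p$. As $p\to0$ along $\partial\Delta$, the point $w$ thus approaches $\pm is$ perpendicularly to the imaginary axis, and $\Re U\to1/2$. Hence $\Re U\ge c$ on $\partial\Delta\setminus\{0\}$, which gives $|\Phi|\le\delta^c\sqrt\ell\le1$. Near $(0,a]$, the function $w^2$ is analytic in $p$ and $|w|<s$. Since $\Psi$ is an odd analytic function of $w$ in $|w|<s$, the function $\Phi+1/\Phi=2\cosh\Psi$ is analytic in $w^2$. The bound on the slit follows from (\ref{moduli}).
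\end{proof}

Let $\mathcal Z$ be the union of the rectangle $\{a_2\le\Re z\le\alpha_+,\ |\Im z|\le T\}$ and the two segments $\{x\pm iT:0<x\le\alpha_+\}$. Put $I:=\beta A(\alpha)/\Phi(\alpha)$.

\begin{proposition}\label{P2}
For every model in $\mathcal M$ and every $z\in\mathcal Z\setminus\{\alpha\}$,
\[
J_0=I+\xi_0,\qquad J_1=\alpha I+\xi_1,\qquad J(g_z)=\frac I{\alpha-z}-\frac{m(z)A(z)}{\Phi(z)}+\xi(z),
\]
where $\mathbb P(|\xi_0|+|\xi_1|>u)\le Ce^{-cu^2}$ for $u>0$, and $\E|\xi(z)|\le C(\ell/\Re z)^{1/2}$. If $\Re z\ge a_2$, then $\E|\xi(z)|\le C$.
\end{proposition}

\begin{proof}
Let $g$ be one of the functions $1$, $p$, $g_z$, and put $f=Ag/\Phi$. By Fubini's theorem, $\int\phi_g\,dG=(2\pi i)^{-1}\int_{i\R}mf\,dp$. For fixed $\delta$, both $\Phi$ and $1/\Phi$ are bounded on $D$. Hence $mf$ has Gaussian decay at infinity, and it is $O(|p|)$ as $p\to0$ outside the interior of $\Delta$. With $b'=(\alpha_++b)/2$, the residue theorem gives
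\begin{equation}\label{shift}
\int\phi_g\,dG=-\sum\operatorname{Res}(mf)-\frac1{2\pi i}\oint_{\partial\Delta}mf\,dp+\frac1{2\pi i}\int_{b'+i\R}mf\,dp .
\end{equation}
The residues, at $\alpha$ and possibly at $z$, produce the main terms in the statement. We show that both integrals on the right are bounded.

On $\partial\Delta$ write $f=Ag(\Phi+1/\Phi)-Ag\Phi$. The second part contributes $O(1)$, because $|mAg|\le C$ and $|\Phi|\le1$ there. The first part is analytic inside $\Delta$. By (\ref{m}) and Cauchy's formula, it contributes $\int Ag\,(\Phi+1/\Phi)\,d\mu$ to (\ref{shift}), and this is $O(1)$ by Proposition \ref{P1}(iv).

For the last integral, extend $R$ to $y<0$ by $R(y)=-\beta e^{-\alpha y}-\int e^{-\lambda y}\mu(d\lambda)$. Then $|R(y)|\le Ce^{-by}$ on $\R$, and $m(p)=\int_\R e^{py}R(y)\,dy$ converges absolutely on $b'+i\R$. We exchange the two integrals and move the inner one to $b+i\R$. This bounds the last term of (\ref{shift}) by $C\int|\check f(y)|\,dy$, where $\check f(y)=\int e^{ity}f(b+it)\,dt$. By the Cauchy--Schwarz inequality with weight $\ell^2+y^2$ and Plancherel's theorem,
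\[
\int|\check f|\le C\ell^{-1/2}\big(\ell\|f\|_2+\|f'\|_2\big)\le C .
\]
The norms are taken on $b+i\R$, where $|\Phi|=\sqrt\ell$ and $|\Psi'|\le C\ell$.

It remains to bound $J(g)-\int\phi_g\,dG$. For $g=1$, $g=p$, and $g=g_z$ with $\Re z\ge a_2$, Proposition \ref{P1}(iii) and (\ref{moduli}) give $\sup|\phi_g|\le C/\delta$. For any $z\in\mathcal Z$, the inequality $|it-z|^2\ge\Re z\,|t-\Im z|$ gives directly $\sup|\phi_{g_z}|\le C\delta^{-1}(\ell/\Re z)^{1/2}$. Replacing $G$ by $P$ changes the mean of $\phi_g$ by at most $2\eta\sup|\phi_g|$. Since $\eta\le\delta$ and $n^{-1/2}\le\delta$, Hoeffding's inequality completes the proof.
\end{proof}

For $a_2\le q\le\alpha-1/\ell$, Proposition \ref{P1}(ii) implies
\begin{equation}\label{line}
\int_\R\frac{|\Phi(q+it)|}{|\alpha-q-it|^2}\,dt\le CW(q),\qquad W(q):=\Phi(q)\min\Big\{\frac1{\sqrt\ell\,(\alpha-q)^2},\frac1{\alpha-q}\Big\}.
\end{equation}
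Let $\Lambda(y)$ be the infimum of $W(q)e^{-qy}$ over these $q$, and put
\[
\Sigma:=\Lambda(0)+\int_0^\infty e^{p_\rho y}\Lambda(y)\,dy .
\]

\begin{proposition}\label{P3}
We have $\Sigma\le C\ell\,\Phi(q_0)$ for all $\alpha\in[\alpha_-,\alpha_+]$, and $\Sigma\le Cr(\alpha_0)$ if $|\alpha-\alpha_0|\le1/\ell$.
\end{proposition}

\begin{proof}
On compact subsets of $(a,b)$, both $\Psi'$ and $\Psi''$ are $O(\ell)$. In particular, moving $q$ by $O(1/\ell)$ changes $\Phi(q)$ by a bounded factor. For every admissible $q>p_\rho$ we have $\Sigma\le CW(q)/(q-p_\rho)$. The first bound follows by taking $q\in[p_\rho+1/\ell,\alpha-1/\ell]$ within $1/\ell$ of $q_0$.

For the second bound we distinguish cases by the value of $j$ at $\alpha_0$. If $j=-1$, take $q=p_*$. If $j=2$, take $q=\alpha-1/\ell$. If $j=1$, take $q=\alpha-\ell^{-1/2}$; then $\Phi(q)\le C\Phi(p_*)$ because $\Psi'(p_*)=O(\log\ell)$. If $j=0$, use both points $q=p_\rho\pm\ell^{-1/2}$. Taylor's formula gives
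\[
e^{p_\rho y}\Lambda(y)\le C\ell^{-1/2}\Phi(p_\rho)\exp\big(-|y+\Psi'(p_\rho)|/\sqrt\ell\big),
\]
and therefore $\Sigma\le C\Phi(p_\rho)$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{T1}: upper bounds}}

\noindent \textbf{Step 1: the tail parameters.} Let $\Xi=|\xi_0|+|\xi_1|$ and $\mathcal E=\{\Xi\le\ell\}$. The complement of $\mathcal E$ has probability at most $Ce^{-c\ell^2}$. It is negligible, since $\widehat\alpha$ is bounded and $\widehat\Pi_\psi\le e^L+C$ for all $\psi\in\mathcal D_\rho$. As $I\asymp1/\Phi(\alpha)\ge\delta^{-c}$, on $\mathcal E$ we have
\begin{equation}\label{ab}
|\widehat\alpha-\alpha|\le C\,\Xi\,\Phi(\alpha)\le\frac1{2\ell},\qquad |\widehat\beta-\beta|\le C\ell^2\Phi(\alpha).
\end{equation}
This proves $\E|\widehat\alpha-\alpha|\le C\Phi(\alpha)$.\medskip

\noindent \textbf{Step 2: the contamination.} We claim that
\begin{equation}\label{body}
\E\big[\mathbf 1_{\mathcal E}\big(|\widehat h(y)-h(y)|+|\widehat S(y)-S(y)|\big)\big]\le C\Lambda(y),\qquad0\le y\le L .
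\end{equation}
Fix $q\in[a_2,\alpha-1/\ell]$. On $\mathcal E$ we may move the right side of $\Gamma$ to $\Re z=q$ without changing $h$ or $\widehat h$. For $z$ on the new contour with $\Re z>0$, Proposition \ref{P2} and (\ref{ab}) give
\begin{align*}
|\widehat m(z)-m(z)|&=\Big|\frac{\Phi(z)}{A(z)}\Big|\,\Big|\frac{\xi_0}{\widehat\alpha-z}+\frac{I(\alpha-\widehat\alpha)}{(\widehat\alpha-z)(\alpha-z)}-\xi(z)\Big|\\
&\le C|\Phi(z)|\,\frac{\Xi+|\xi(z)|}{|\alpha-z|^2}.
\end{align*}
By (\ref{line}), the right side of the contour contributes at most $CW(q)e^{-qy}$ to the expected error of $\widehat h(y)$.

At $z=x\pm iT$ with $0<x\le q$, (\ref{thetaT}) bounds the expected integrand by
\[
C\ell x^{-1/2}\delta^{1-\theta}e^{x(L-y)}\le C\ell x^{-1/2}\delta^{1-\theta}e^{q(L-y)}.
\]
On the part of the contour with $\Re z\le0$ we have $\E|m_n(z)-m(z)|\le C\delta$ and $|e^{-zy}|\le\delta^{-\theta}$. The empirical tail at $e^y$ differs from $\overline G(e^y)$ by at most $2\delta$ in mean. By (\ref{thetaT}), these three contributions total at most
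\[
C\ell\,\delta^{1-\theta-q/b}e^{-qy}\le C\ell\,\delta^{U(q)+2\theta}e^{-qy}\le CW(q)e^{-qy}.
\]
Taking the infimum over $q$ proves (\ref{body}).\medskip

\noindent \textbf{Step 3: the extrapolated tail.} For $y>L$, on $\mathcal E$, (\ref{ab}) gives
\[
|\widehat S(y)-S(y)|\le C\ell^2\Phi(\alpha)(1+y)e^{-(\alpha-1/\ell)y}+Ke^{-by}.
\]
Since $U(\alpha)+\alpha/b\le1-3\theta$, it follows that
\begin{equation}\label{tail}
\int_L^\infty e^{p_\rho y}|\widehat S(y)-S(y)|\,dy\le C\ell^4\delta^{U(\alpha)+(\alpha-p_\rho)/b}\le C\delta^c\Phi(q_0).
\end{equation}
The last inequality holds because, by Proposition \ref{P1}(i),
\[
U(\alpha)+(\alpha-p_\rho)/b-U(q_0)\ge c(\alpha-q_0)+(q_0-p_\rho)/b,
\]
which is bounded away from zero.\medskip

\noindent \textbf{Step 4: the premium.} Condition (\ref{hall}) and monotonicity imply $\overline F(x)\asymp x^{-\alpha}$ on $[1,\infty)$. A concave distortion satisfies $|\psi(u)-\psi(v)|\le|u-v|\,\psi(v)/v$ for $v>0$. We apply this with $v=\overline F(e^y)$ and obtain
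\[
\sup_{\psi\in\mathcal D_\rho}|\widehat\Pi_\psi-\Pi_\psi(F)|\le C\int_0^\infty e^{p_\rho y}|\widehat S(y)-S(y)|\,dy+C|\widehat h(0)-h(0)| .
\]
Now (\ref{body}), (\ref{tail}) and Proposition \ref{P3} yield (\ref{upper}), since $\Phi(q_0)\le\sqrt\ell\,\delta^{\kappa(\alpha,b)}$.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{T1}: lower bounds}}

\noindent Here $p_\rho$, $j$, $\Lambda$ and $r$ refer to $\alpha=\alpha_0$.\medskip

\noindent \textbf{Step 1: two models.} Let $\epsilon_0=\bar\epsilon/2$, $c_0=(1+1/K)/2$ and $\beta_0=(1-\epsilon_0)c_0$. The first model is given by $\overline F_0(x)=c_0x^{-\alpha_0}$ for $x\ge1$, so that $S_0(y)=\beta_0e^{-\alpha_0y}$, and by
\[
\mu_0(d\lambda)=\frac{\epsilon_0}2\big(a^{-1}\mathbf 1_{(0,a]}(\lambda)+\ell\,\mathbf 1_{(0,1/\ell]}(\lambda)\big)\,d\lambda .
\]
Let $\tau>0$ be a small constant and put
\begin{gather*}
B(p)=(b-p)e^{p^2},\qquad \alpha_1=\alpha_0-\tau B(\alpha_0)\Phi(\alpha_0)/\beta_0,\\
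Q(p)=\frac{\tau B(p)\Phi(p)}{(\alpha_0-p)(\alpha_1-p)},\qquad d_x(y)=\frac1{2\pi i}\int_{x+i\R}Q(p)e^{-py}\,dp .
\end{gather*}
The functions $d_x$ are real. For $x\in(a,\alpha_1)$ they do not depend on $x$, and we denote them by $d$. Moving the line of integration across the two poles, or across the slit, gives
\begin{equation}\label{dec}
d(y)=\beta_1e^{-\alpha_1y}-\beta_0e^{-\alpha_0y}+d_b(y),\qquad d_0(y)=d(y)+\int_0^ae^{-\lambda y}v(\lambda)\,d\lambda,
\end{equation}
where
\[
\beta_1=\frac{\tau B(\alpha_1)\Phi(\alpha_1)}{\alpha_0-\alpha_1}=\beta_0(1+O(\delta^c)),\qquad v(\lambda)=\frac1\pi\Im Q(\lambda+i0).
\]
By (\ref{moduli}), $|v|\le C\tau$. Since $B(b)=0$, Proposition \ref{P1}(iii) and (\ref{moduli}) give
\[
|d_b(y)|+|d_b'(y)|\le C\tau e^{-by}.
\]
Let $\tau$ be small enough. Then $\mu_1=\mu_0+v\,d\lambda$ is a positive measure of mass $\epsilon_1\in(0,\bar\epsilon)$. The function $S_1=S_0+d=\beta_1e^{-\alpha_1y}+d_b$ decreases to zero on $[0,\infty)$, and $S_1(0)<1-\epsilon_1$ because $c_0<1$. Thus $\overline F_1(e^y)=S_1(y)/(1-\epsilon_1)$ defines a df on $[1,\infty)$, which satisfies (\ref{hall}) with exponent $\alpha_1$. Both models belong to $\mathcal M(\alpha_0)$, and by (\ref{dec}),
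\[
\overline G_1(e^y)-\overline G_0(e^y)=d_0(y),\qquad y\ge0 .
\]

\noindent \textbf{Step 2: their distance.} Under $G_0$, the variable $\log X$ has an atom of mass $(1-\epsilon_0)(1-c_0)$ at zero. Its density on $(0,\infty)$ is at least
\[
\frac{\epsilon_0\ell}2\int_0^{1/(\ell+y)}\lambda e^{-\lambda y}\,d\lambda\ge\frac{c\ell}{(\ell+y)^2}.
\]
On $i\R$ the function $pQ(p)$ is absolutely continuous, also at the origin. By (\ref{moduli}) and Proposition \ref{P1}(iii), it satisfies $\|pQ\|_2\le C\tau\delta/\sqrt\ell$ and $\|(pQ)'\|_2\le C\tau\delta\sqrt\ell$. Also $|d_0(0)|\le C\tau\delta$. Plancherel's theorem yields
\[
\chi^2(G_1,G_0)\le Cd_0(0)^2+\frac C\ell\int_0^\infty(\ell+y)^2d_0'(y)^2\,dy\le C\tau^2\delta^2 .
\]
We now fix $\tau$ sufficiently small; from here on constants may depend on it. If $\delta=n^{-1/2}$, then $d_{TV}(G_0^{\otimes n},G_1^{\otimes n})\le1/2$. If $\delta=\eta$, then $d_{TV}(G_0,G_1)\le\eta$, so that $P=G_0$ is compatible with both models. In either case Le Cam's two-point argument shows that the minimax risk for a parameter is at least one quarter of the distance between its two values. As $\alpha_0-\alpha_1\asymp\Phi(\alpha_0)$, the lower bound for $\alpha$ follows.\medskip

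\noindent \textbf{Step 3: linearizing the premium.} We have
\[
\Pi_\rho(F_k)=1+(1-\epsilon_k)^{-1/\rho}\int_0^\infty S_k(y)^{1/\rho}e^y\,dy,\qquad k=0,1 .
\]
By (\ref{line}), $|d|\le C\Lambda$. Proposition \ref{P3} then gives $|d(0)|+\int_0^\infty e^{p_\rho y}|d(y)|\,dy\le Cr$. Moreover $\epsilon_0-\epsilon_1=d(0)-d_0(0)=d(0)+o(r)$.

For a fixed $x\in(\alpha_0,b)$ we have $|d_b(y)|=|d_x(y)|\le C\Phi(x)e^{-xy}$. Together with (\ref{dec}), this shows that $|d|\le\delta^cS_0$ on $[0,\ell^2]$. The range $y>\ell^2$ contributes $O(e^{-c\ell^2})$ to all the integrals above. A first-order expansion therefore gives
\[
\Pi_\rho(F_1)-\Pi_\rho(F_0)=\frac{c_0^{1/\rho}}{\rho\beta_0}\,Z+o(r),\qquad Z:=\int_0^\infty e^{p_\rho y}d(y)\,dy-\frac{c_0\,d(0)}{\alpha_0-p_\rho}.
\]
For $\max(a,p_\rho)<q<\alpha_1$, Fubini's theorem gives
\[
Z=\frac1{2\pi i}\int_{q+i\R}Q(p)N(p)\,dp,\qquad N(p):=\frac1{p-p_\rho}-\frac{c_0}{\alpha_0-p_\rho}.
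\]
Note that $N>0$ on $(p_\rho,\alpha_0]$. It remains to prove that $Z\ge cr$.\medskip

\noindent \textbf{Step 4: evaluating $Z$.} If $p_*<p_\rho$, we move the line to $\Re p=p_*$. By Proposition \ref{P1}(i) and (ii),
\[
Z=Q(p_\rho)+O(\Phi(p_*))\asymp\Phi(p_\rho)=r .
\]
If $p_*>\alpha_0$, the same move crosses $\alpha_1$ and $\alpha_0$. With $f=B\Phi N$ we get
\[
Z=\tau\,\frac{f(\alpha_1)-f(\alpha_0)}{\alpha_0-\alpha_1}+O(\Phi(p_*))\sim\tau\ell\,U'(\alpha_0)f(\alpha_0)\asymp\ell\,\Phi(\alpha_0)=r .
\]

Finally let $p_\rho\le p_*\le\alpha_0$. Put $(k,x_0)=(1,1)$ if $p_*=p_\rho$, $(k,x_0)=(2,-1)$ if $p_*=\alpha_0$, and $(k,x_0)=(0,0)$ otherwise. In each case $j=k-1$. We integrate along $p=p_*+z/\sqrt\ell$ with $\Re z=x_0$. On this line
\[
Q(p)N(p)=\Phi(p)(p-p_*)^{-k}M(p),
\]
where $|M(p)|\le Ce^{-(\Im p)^2/2}$. For fixed $z$, as $\delta\to0$, $M(p)$ tends to a constant $M_0>0$, and $\Phi(p)/\Phi(p_*)\to e^{uz^2}$ with $u=-U''(p_*)/2>0$. By Proposition \ref{P1}(ii), the part $|\Im p|>1$ is negligible and dominated convergence applies to the rest. Hence
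\[
\frac Z{\ell^{(k-1)/2}\Phi(p_*)}\longrightarrow M_0\cdot\frac1{2\pi i}\int_{x_0+i\R}e^{uz^2}z^{-k}\,dz .
\]
The last factor equals $1/(2\sqrt{\pi u})$, $1/2$ and $\sqrt{u/\pi}$ for $k=0$, $1$ and $2$ respectively. Thus $Z\asymp r$ in all cases, and Theorem \ref{T1} is proved.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{T2}}}

\noindent The estimates of Proposition \ref{P1} come from the explicit formulas (\ref{UV}) and (\ref{der}), and are uniform for $b\in[b_-,b_+]$. Hence $a_1,a_2,\theta,T$ and the constants in the bounds on $\mathcal M$ can be chosen independently of $b$ in this range.

The function $\kappa$ is Lipschitz on $[\alpha_-,\alpha_+]\times[b_-,b_+]$, because $q_0$ is Lipschitz and stays away from $a$ and $b$. It is also non-decreasing in $b$. Indeed, it is the maximum of $U$ over $[p_\rho,\alpha]\cap(a,b)$, and the harmonic measure $U(q)$ increases with the width of the strip.

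Consider the grid $b_k=b_-+k/\ell\le b_+$, $k\ge0$. Let $\Pi_k$ be the estimator $\widehat\Pi_\rho$ computed with $b_k$, and let $\widehat\alpha$ be computed with $b_-$. The numbers $t_k=\ell^3\delta^{\kappa(\widehat\alpha,b_k)}$ are non-increasing in $k$. Following Lepski (1990), we set $\Pi^\circ=\Pi_{\widehat k}$, where $\widehat k$ is the largest $k$ such that $|\Pi_k-\Pi_l|\le2t_l$ for all $l\le k$.

Let $k_0$ be the largest index with $b_{k_0}\le b$. Condition (\ref{hall}) holds with $b_k$ in place of $b$ for every $k\le k_0$. By Theorem \ref{T1} and Markov's inequality, the event
\[
|\widehat\alpha-\alpha|\le1/\ell\qquad\text{and}\qquad|\Pi_k-\Pi_\rho(F)|\le t_k\ \text{ for all }k\le k_0
\]
fails with probability at most $C\delta^c+C\ell\cdot\ell^{3/2}/\ell^3\le C\ell^{-1/2}$. On this event $\widehat k\ge k_0$, and so
\[
|\Pi^\circ-\Pi_\rho(F)|\le3t_{k_0}\le C\ell^3\delta^{\kappa(\alpha,b)} .
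\]
This proves Theorem \ref{T2}.\hfill$\square$

\section*{\textbf{References}}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.
\item Beran, J., Schell, D. and Stehl\'{\i}k, M. (2014). The harmonic moment tail index estimator: asymptotic distribution and robustness. \emph{Ann. Inst. Statist. Math.} 66, 193--220.
\item Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. \emph{Electron. J. Stat.} 13, 1872--1925.
\item Brahimi, B. and Kenioua, Z. (2015). Robust estimator of distortion risk premiums for heavy-tailed losses. arXiv preprint.
\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
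\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\item Fabi\'an, Z. (2001). Induced cores and their use in robust parametric estimation. \emph{Comm. Statist. Theory Methods} 30, 537--555.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Jochmans, K., Henry, M. and Salani\'e, B. (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory} 33, 610--635.
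\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Mulumudi, D. K., Manupriya, P., Aminian, G. and Raj, A. (2026). On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.
\item Necir, A. and Meraghni, D. (2009). Empirical estimation of the proportional hazard premium for heavy-tailed claim amounts. \emph{Insurance Math. Econom.} 45, 49--58.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.
\item Stein, E. M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
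\item Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bull.} 26, 71--92.
\item Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.
\end{list}}

\end{document}
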